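\documentclass{article}
\usepackage{amssymb,amsmath}

\title{Consistent and transitive fuzzy relations: a comparison by volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill\rule{2mm}{2mm}\vspace*{5mm}}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how much weaker $\ast$--consistency is than $\ast$--transitivity. For the t--norms that we call log--concave, we determine the exponential rates of the volumes of the two classes of reflexive fuzzy relations on $n$ alternatives, the order of the second term, and the shape of a typical consistent relation. For the \L ukasiewicz and product t--norms the first volume is the square root of the second, up to a factor $e^{O(n^{3/2})}$. The Yager family shows two different regimes. For $p\le 1$ a typical consistent relation is cyclic on asymptotically one quarter of all triples, while for large $p$ and $n\ge\log p$ this proportion is $O(\log\log p/\log p)$.
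\end{abstract}

\section{Introduction}

Suzumura \cite{suzumura} identified the exact condition under which a preference relation can be extended to a weak order without losing its strict part. This condition, consistency, forbids the preference cycles that contain a strict preference. It is a standard substitute for transitivity in choice theory.

Georgescu \cite{georgescu} defined $\ast$--consistency of fuzzy relations for every left--continuous t--norm $\ast$, by means of the residuum, and studied its extension theorems and closures. Since the purpose of the notion is to admit more preferences than $\ast$--transitivity does, one may ask \emph{how many more it admits, and what most of them look like}. We have not found this question in the literature.

Put $N=\binom n2$. The reflexive fuzzy relations on $n$ alternatives form the cube $[0,1]^{2N}$. Let $V^c_n$ and $V^t_n$ be the volumes of the sets of $\ast$--consistent and of $\ast$--transitive relations in this cube. For a class of Archimedean t--norms, called log--concave below, we prove that
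\[
V^c_n=\alpha_c^N e^{\Theta(n^{3/2})},\qquad V^t_n=\alpha_t^N e^{\Theta(n^{3/2})},
\]
with explicit $\alpha_c$ and $\alpha_t$. The pair $(\alpha_c,\alpha_t)$ is $(\frac12,\frac14)$ for the \L ukasiewicz t--norm and $(\frac14,\frac1{16})$ for the product. For all t--norms of the class, a typical consistent relation carries no ranking of the alternatives: the tournament defined by $R(x,y)>R(y,x)$ has asymptotically as many cyclic triples as one chosen by coin tossing. For Yager t--norms close to the minimum, both volume formulas fail and an approximate ranking appears.

The closest earlier work is that of Kozma, Meyerovitch, Peled and Samotij \cite{kmps} on the metric polytope. In our language it treats the symmetric \L ukasiewicz--transitive relations. Related results are found in \cite{mubayi} for integer distances and in \cite{falgas} for hereditary bodies. The scheme of the proof of Theorem \ref{volume} comes from \cite{kmps}: conditioning on the pairs that meet a set of alternatives, cutting at quantiles, a recursion for entropies, and the Local Lemma. However, the entropy estimate of \cite{kmps} concerns independent scalar variables and compares a convex body with a box. For consistency the two degrees of a pair remain dependent in the limit, and the extremal set is not a box. We prove an estimate for such pairs and find the extremal set by a concavity argument.

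Section 2 recalls the classical counting results and the inequalities that we use. Section 3 translates consistency into linear inequalities between weights. Section 4 contains the two main theorems, on volume and on typical structure. Section 5 specializes them to the \L ukasiewicz and product t--norms. Section 6 treats Yager t--norms with a large parameter, by a different method.

\section{Classical counting theorems and inequalities}

This section collects the known results used for comparison or in the proofs. Logarithms are natural.

\begin{theorem}\cite{kleitman}
(Kleitman--Rothschild) There are $2^{n^2/4+o(n^2)}$ preorders on $n$ elements.
\end{theorem}

\begin{remark}
Every symmetric crisp relation is consistent. By Suzumura's theorem, every reflexive consistent $R$ equals $Q\cap(R\cup R^{-1})$ for some weak order $Q$. So there are between $2^N$ and $n^n2^N$ such relations. Among reflexive crisp relations, the proportion of consistent ones is therefore the power $\frac23+o(1)$ of the proportion of transitive ones.
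\end{remark}

\begin{theorem}\cite{kmps}
(Kozma--Meyerovitch--Peled--Samotij) The set of metrics on $n$ points with diameter at most $1$ has volume $2^{-N}e^{\Theta(n^{3/2})}$.
\end{theorem}

\begin{theorem}\label{prekopa}\cite{prekopa}
(Pr\'ekopa) If a log--concave function is integrated over some of its variables, the result is log--concave in the remaining ones.
\end{theorem}

\begin{theorem}\label{bd}\cite{boroczky}
(B\"or\"oczky--De) There is a constant $C$ with the following property. Let $f_0,f_1$ be log--concave probability densities on $\mathbb R^2$. Let $F$ be log--concave, with $F(\frac{x+y}2)\ge\sqrt{f_0(x)f_1(y)}$ for all $x,y$ and $\int F\le1+\kappa$, where $0\le\kappa\le1$. Then $\|f_1-f_0(\cdot-b)\|_1\le C\kappa^{1/19}$ for some $b\in\mathbb R^2$.
\end{theorem}

\begin{theorem}\label{lll}\cite{alon}
(Erd\H os--Lov\'asz) Suppose that each of $r$ events has probability at most $\beta$ and is mutually independent of all but at most $d\ge1$ of the others. If $4\beta d\le1$, then with probability at least $(1-2\beta)^r$ none of them occurs.
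\end{theorem}

\begin{theorem}\label{finner}\cite{finner}
(Finner) Let $\lambda$ be a finite measure and let $I_1,\dots,I_s$ be subsets of a finite set $I$ that cover each element exactly $r$ times. If $S$ and $S_j$ are measurable and $S_j$ contains the projection of $S$ on the coordinates in $I_j$, then $\lambda^I(S)^r\le\prod_j\lambda^{I_j}(S_j)$.
\end{theorem}

We also use the basic properties of entropy and of the relative entropy $D(\cdot\|\cdot)$, including the chain rule, data processing and Pinsker's inequality \cite{cover}.

\section{Preliminaries on t--norms and weights}

In this section we give elementary lower bounds for the two volumes and introduce the coordinates used in the rest of the paper.

Let $X=\{1,\dots,n\}$ and let $\ast$ be a left--continuous t--norm with residuum $\rightarrow$. All fuzzy relations $R:X^2\to[0,1]$ are assumed reflexive. $R$ is \emph{$\ast$--transitive} if $R(x,z)\ast R(z,y)\le R(x,y)$ for all $x,y,z$. Its $\ast$--transitive closure is denoted by $T(R)$.

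\begin{definition}\cite{georgescu}
$R$ is $\ast$--consistent if $T(R)(x,y)\le R(y,x)\rightarrow R(x,y)$ for all $x,y\in X$.
\end{definition}

By \cite{georgescu}, Remark 4.10, this means that
\[
R(x,z_1)\ast R(z_1,z_2)\ast\dots\ast R(z_j,y)\ast R(y,x)\le R(x,y)\tag{3.1}
\]
for all $j\ge1$ and all $x,z_1,\dots,z_j,y$. Deleting factors does not decrease the left side, so it suffices to consider distinct alternatives.

A \emph{random consistent relation} is a uniformly distributed point of the set of $\ast$--consistent relations. We write $x\succ y$ if $R(x,y)>R(y,x)$. A triple is \emph{cyclic} if it can be labelled so that $x\succ y\succ z\succ x$.

For $h\in[0,1]$ let
\[
D_h=\{(u,v)\in[0,h]^2\mid u\ast h\ast h\le v,\ v\ast h\ast h\le u\}.
\]
We denote by $\alpha_c$ and $\alpha_t$ the suprema of the areas of $D_h$ and of $[h\ast h,h]^2$:
\[
\alpha_c=\sup_h\Big(h^2-2\int_0^h(u\ast h\ast h)\,du\Big),\qquad \alpha_t=\sup_h\,(h-h\ast h)^2.\tag{3.2}
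\]

\begin{proposition}\label{easy}
For every left--continuous t--norm, $V^c_n\ge\alpha_c^N$ and $V^c_n\ge V^t_n\ge\alpha_t^N$. For $n\ge3$, $V^c_n=0$ iff $\ast$ is the G\"odel t--norm $\wedge$.
\end{proposition}

\begin{proof}
If $(R(x,y),R(y,x))\in D_h$ for all $x\ne y$, then the left side of (3.1) is at most $h\ast h\ast R(y,x)\le R(x,y)$. If all off--diagonal degrees lie in $[h\ast h,h]$, then $R$ is $\ast$--transitive, hence $\ast$--consistent. If $\ast\ne\wedge$, then $h\ast h<h$ for some $h$, so $\alpha_t>0$.

For $\ast=\wedge$, (3.1) shows that a directed triangle and its reverse have the same least degree. Thus two coordinates of $R$ coincide, which happens only on a null set.
\end{proof}

From now on $\ast$ is continuous and Archimedean. It has an \emph{additive generator}, that is, a continuous strictly decreasing $g:[0,1]\to[0,\infty]$ with $g(1)=0$ and $g(u\ast v)=\min(\omega,g(u)+g(v))$, where $\omega=g(0)$. The generator is unique up to a positive factor \cite{klement}. Let $\mu$ be the image of Lebesgue measure under $g$, and let $\mu^j$ be its $j$--fold product.

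The \emph{weights} of $R$ are the numbers $w_{xy}=g(R(x,y))$, $x\ne y$. They are finite outside a null set. For $\sigma\in\{0,1\}$ let $\mathcal W_n\subseteq[0,\infty)^{2N}$ be the convex cone given by
\[
w_{xy}-\sigma w_{yx}\le w_{xz_1}+w_{z_1z_2}+\dots+w_{z_jy}\tag{3.3}
\]
for all $j\ge1$ and distinct $x,z_1,\dots,z_j,y$. The case $\sigma=1$ expresses $\ast$--consistency and the case $\sigma=0$ expresses $\ast$--transitivity. When treating both cases together, we write $V_n=\mu^{2N}(\mathcal W_n)$ for the volume and $\alpha$ for the constant in (3.2).

For $\theta=(l,l',\tau,\tau')\in\mathbb R^4$ put
\[
K(\theta)=\{(s,t)\mid s\ge l,\ t\ge l',\ s-\sigma t\le\tau,\ t-\sigma s\le\tau'\},\qquad A(\theta)=\mu^2(K(\theta)),
\]
and let $K_a=K(a,a,2a,2a)$. If $a=g(h)$, then $K_a$ corresponds to $D_h$ for $\sigma=1$ and to $[h\ast h,h]^2$ for $\sigma=0$. The functions in (3.2) are continuous and vanish at $h=0$ and $h=1$. Hence $\alpha=\max_{a\ge0}\mu^2(K_a)$, and every maximizer satisfies $0<a<\omega$.

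\begin{definition}
A continuous Archimedean t--norm is log--concave if $\mu$ has a log--concave density $\varphi$.
\end{definition}

In this case $\varphi$ is bounded, and it is continuous and positive on $(0,\omega)$.

\begin{example}\label{examples}
The following t--norms are log--concave:

$\bullet$ \L ukasiewicz: $g(u)=1-u$ and $\varphi=1$ on $[0,1]$;

$\bullet$ product: $g(u)=-\log u$ and $\varphi(s)=e^{-s}$ on $[0,\infty)$;

$\bullet$ Yager, $0<p\le1$: $g(u)=(1-u)^p$ and $\varphi(s)=p^{-1}s^{1/p-1}$ on $[0,1]$;

$\bullet$ Schweizer--Sklar, $0<p\le1$: $g(u)=1-u^p$ and $\varphi(s)=p^{-1}(1-s)^{1/p-1}$ on $[0,1]$.
\end{example}

\section{Volume and typical structure}

In this section $\ast$ is a fixed log--concave t--norm. We first solve an extremal problem on three alternatives, then turn it into an entropy inequality, and finally pass to $n$ alternatives. The letters $c,C$ denote positive constants that depend only on the t--norm and may change from line to line.

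Number the three pairs of $\{1,2,3\}$ by $i=1,2,3$. Let $l=(l_{xy})\in[0,\infty)^6$. If the $i$--th pair is $x<y$ and $z$ is the third alternative, put
\[
\theta_i(l)=(l_{xy},\ l_{yx},\ l_{xz}+l_{zy},\ l_{yz}+l_{zx}),\qquad \Phi(l)=\sum_{i=1}^3\log A(\theta_i(l)).
\]

\begin{lemma}\label{concave}
The functions $\log A$ and $\Phi$ are concave, and $\Phi\le3\log\alpha$.
\end{lemma}

\begin{proof}
The set $\{(\theta,s,t)\mid(s,t)\in K(\theta)\}$ is convex, so $\log A$ is concave by Theorem \ref{prekopa}. Hence $\Phi$ is concave. It is invariant under the permutations of $\{1,2,3\}$, which act transitively on the six ordered pairs. Averaging over them gives $\Phi(l)\le3\log\mu^2(K_{\bar l})\le3\log\alpha$, where $\bar l$ is the mean of the coordinates of $l$.
\end{proof}

If a vector of $j$ weights has law $\nu$, we write $H(\nu)=-D(\nu\|\mu^j)\le0$. This is the differential entropy of the corresponding degrees.

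Attach to the three pairs laws $\nu_1,\nu_2,\nu_3$ for $(w_{xy},w_{yx})$, with bounded densities relative to $\mu^2$. Put
\[
\varepsilon=1-(\nu_1\otimes\nu_2\otimes\nu_3)(\mathcal W_3),\qquad \Delta=\sum_iH(\nu_i)-3\log\alpha.
\]
For $0<q<1$ let $P_i(q)$ be a set $K(l,l',\tau,\tau')$ each of whose four inequalities fails with $\nu_i$--probability exactly $q$. These sets grow as $q$ decreases, and $\nu_i(P_i(q))\ge1-4q$. Put
\[
m_i(q)=\log\mu^2(P_i(q)),\qquad M(q)=\sum_im_i(q)-3\log\alpha.
\]

\begin{lemma}\label{quantile}
(i) Let $q_1q_2q_3>\varepsilon$, and let $l$ consist of the six lower bounds in $P_1(q_1),P_2(q_2),P_3(q_3)$. Then $P_i(q_i)\subseteq K(\theta_i(l))$ for each $i$.

(ii) If $q_1q_2q_3>\varepsilon$, then $M(q_1)+M(q_2)+M(q_3)\le0$.

(iii) If $\Delta\ge-1$ and $q\le\frac18$, then $m_i(q)\ge-L$, where $L=2+2\log2-6\log\alpha$.
\end{lemma}

\begin{proof}
(i) Let $\tau_{xy}$ be the upper bound that these sets impose on $w_{xy}-\sigma w_{yx}$. Under the product law, the event
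\[
w_{xy}-\sigma w_{yx}>\tau_{xy},\qquad w_{xz}<l_{xz},\qquad w_{zy}<l_{zy}
\]
has probability $q_1q_2q_3>\varepsilon$. So it meets $\mathcal W_3$, which gives $\tau_{xy}\le l_{xz}+l_{zy}$.

(ii) By (i) and Lemma \ref{concave}, $\sum_im_i(q_i)\le3\log\alpha$. Add this inequality over the three cyclic shifts of $(q_1,q_2,q_3)$.

(iii) All entropies are nonpositive, so $H(\nu_i)\ge3\log\alpha-1$. Data processing for the partition into $P_i(q)$ and its complement gives
\[
H(\nu_i)\le\nu_i(P_i(q))\,m_i(q)+\log2\le\tfrac12m_i(q)+\log2.
\]
The two bounds together prove (iii).
\end{proof}

The next result replaces Theorem 3.1 of \cite{kmps} in our setting.

\begin{proposition}\label{entropy}
$\Delta\le C\varepsilon^{1/3}$.
\end{proposition}

\begin{proof}
Since $\Delta\le-3\log\alpha$, we may assume that $\Delta\ge0$ and $\varepsilon^{1/3}<\frac18$.

Let $q\le\frac18$ and $\rho=e^{-L}/16$. Fix $i$ and consider
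\[
G=\sum_{j\ge0}(1-\rho)\rho^j\,\mathbf 1_{P_i(4^{-j}q)}.
\]
Then $G=\rho^J$, where $J$ is the least $j$ for which the argument lies in $P_i(4^{-j}q)$. We have $\int J\,d\nu_i\le\sum_{j\ge0}4^{1-j}q\le6q$. By Jensen's inequality,
\[
H(\nu_i)\le\log\int G\,d\mu^2-\int\log G\,d\nu_i\le\log\int G\,d\mu^2+6q\log(1/\rho).
\]
The numbers $d_j=m_i(4^{-j}q)-m_i(q)$ lie in $[0,L]$ by Lemma \ref{quantile} (iii). Using $\log x\le x-1$ and $e^{d_j}-1\le e^Ld_j$, we get
\[
\log\int G\,d\mu^2=m_i(q)+\log\sum_{j\ge0}(1-\rho)\rho^je^{d_j}\le m_i(q)+\sum_{j\ge1}16^{-j}d_j.
\]
Summing over $i$, with $C_1=18\log(1/\rho)$, gives
\[
0\le\Delta\le\tfrac{14}{15}M(q)+\sum_{j\ge1}16^{-j}M(4^{-j}q)+C_1q.\tag{a}
\]

Fix $\eta$ with $\varepsilon^{1/3}<\eta\le\frac18$. Let $B$ be the least number such that $B\ge-12\log\alpha$ and $-M(q)\le Bq$ for all $q\in[\eta,\frac18]$. It is finite by Lemma \ref{quantile} (iii). For $q\in[\eta,\frac18]$ and $j\ge1$ we claim that
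\[
M(4^{-j}q)\le2^{j+1}Bq.\tag{b}
\]
If $2^jq\le\frac18$, apply Lemma \ref{quantile} (ii) to $4^{-j}q,\,2^jq,\,2^jq$, whose product is $q^3>\varepsilon$. Otherwise $M(4^{-j}q)\le-3\log\alpha\le B/4\le2^{j+1}Bq$.

From (a) and (b),
\[
0\le\Delta\le\tfrac{14}{15}M(q)+(\tfrac27B+C_1)q\qquad(\eta\le q\le\tfrac18).\tag{c}
\]
Thus $-M(q)\le(\frac12B+2C_1)q$ on this interval. The minimality of $B$ now gives $B\le\max(-12\log\alpha,4C_1)$. Finally, $M(\eta)\le0$ by Lemma \ref{quantile} (ii), so (c) yields $\Delta\le C\eta$. Let $\eta$ decrease to $\varepsilon^{1/3}$.
\end{proof}

Let $w$ have the law $\mu^{2N}$ conditioned on $\mathcal W_n$, so that its entropy is $\log V_n$. Write $E_{xy}=(w_{xy},w_{yx})$. Let $\mathcal F_m$ be the family of those $E_{xy}$ for which $\max(x,y)>n-m$, and put
\[
r_m=H(E_{12}\mid\mathcal F_m)-\log\alpha\qquad(0\le m\le n-2).
\]
This sequence is nonincreasing. For $2\le k\le n-m$, let $\Gamma_{k,m}$ be the relative entropy of the conditional law of $(E_{xy})_{x<y\le k}$ given $\mathcal F_m$, with respect to the product of the conditional laws of these $\binom k2$ pairs.

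\begin{lemma}\label{recursion}
(i) $\log V_n\le N\log\alpha+\sum_{m=0}^{n-2}(n-m-1)r_m$.

(ii) $\mathbb E\,\Gamma_{k,m}\le\binom k2(r_m-r_{m+k-2})$.

(iii) $r_m\le C(m+1)^{-1/2}$.
\end{lemma}

\begin{proof}
(i) In passing from $\mathcal F_m$ to $\mathcal F_{m+1}$ we reveal $n-m-1$ pairs. By symmetry each has conditional entropy $r_m+\log\alpha$ given $\mathcal F_m$. Apply the chain rule and subadditivity.

(ii) Fix a pair $x<y\le k$. Every other pair in $\{1,\dots,k\}$ contains one of the remaining $k-2$ alternatives. By symmetry, the entropy of $E_{xy}$ given $\mathcal F_m$ and any of those other pairs is at least $r_{m+k-2}+\log\alpha$. The chain rule gives (ii).

(iii) Let $m\le n-3$, and take for $\nu_1,\nu_2,\nu_3$ the conditional laws of $E_{12},E_{13},E_{23}$ given $\mathcal F_m$. The joint conditional law is carried by $\mathcal W_3$, so $\Gamma_{3,m}\ge-\log(1-\varepsilon)\ge\varepsilon$. Therefore
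\[
\mathbb E\,\Delta=3r_m,\qquad\mathbb E\,\varepsilon\le3(r_m-r_{m+1}).\tag{4.1}
\]
Proposition \ref{entropy} and Jensen's inequality give $r_m\le C(r_m-r_{m+1})^{1/3}$. As long as $r_{m+1}>0$, the convexity of $x^{-2}$ then yields
\[
r_{m+1}^{-2}-r_m^{-2}\ge2(r_m-r_{m+1})r_m^{-3}\ge c.
\]
Together with $r_0\le-\log\alpha$ this proves (iii).
\end{proof}

\begin{theorem}\label{volume}
Let $\ast$ be a log--concave t--norm and let $\alpha_c,\alpha_t$ be given by (3.2). There are $c,C>0$ such that for all sufficiently large $n$,
\[
\alpha_c^Ne^{cn^{3/2}}\le V^c_n\le\alpha_c^Ne^{Cn^{3/2}},\qquad \alpha_t^Ne^{cn^{3/2}}\le V^t_n\le\alpha_t^Ne^{Cn^{3/2}}.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma \ref{recursion} (i) and (iii).

For the lower bounds, choose $a$ with $\mu^2(K_a)=\alpha$. For $0<\delta\le a/3$ let $K'=K(a-\delta,a-\delta,2a,2a)$. This set contains the disjoint sets $K_a$ and $[a-\delta,a)\times[a,2a]$, so $\mu^2(K')\ge\alpha(1+c\delta)$.

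Choose the $E_{xy}$ independently, with law $\mu^2$ conditioned on $K'$. The inequalities (3.3) with $j\ge2$ hold because $3(a-\delta)\ge2a$. A violation with $j=1$ requires
\[
w_{xz},\,w_{zy}\in[a-\delta,a+\delta],\qquad w_{xy}-\sigma w_{yx}\in[2a-2\delta,2a].
\]
These three conditions are independent, and each has probability at most $C\delta$ since $\varphi$ is bounded. So a given triple contains a violation with probability at most $C\delta^3$. It shares a pair with fewer than $3n$ other triples.

Take $\delta=b/\sqrt n$ with $b>0$ fixed. For large $n$, Theorem \ref{lll} applies and gives
\[
V_n\ge\alpha^N(1+c\delta)^N(1-2C\delta^3)^{\binom n3}\ge\alpha^N\exp\big((c'b-C'b^3)n^{3/2}\big),
\]
where $c',C'>0$ do not depend on $b$. It remains to choose $b$ small.
\end{proof}

In the rest of this section $\sigma=1$. Fix $a$ with $\mu^2(K_a)=\alpha$ and write $\mathbf a=(a,\dots,a)\in\mathbb R^6$. To describe a typical consistent relation we need a strict form of Lemma \ref{concave}.

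\begin{lemma}\label{stable}
(i) $3a<\omega$. Hence each of the four sides of $K_a$ contains a segment lying in $(0,\omega)^2$.

(ii) $\Phi(l)\le3\log\alpha-c\min(1,|l-\mathbf a|)^{19}$ for all $l\in[0,\infty)^6$. In particular $a$ is unique.
\end{lemma}

\begin{proof}
(i) Suppose $3a\ge\omega$. Then $\alpha=\mu([a,\omega])^2$. The set $K_{a-\delta}$ covers $[a-\delta,\omega]^2$ apart from two triangles of measure $O(\delta^2)$. So its measure is at least $\alpha+c\delta-C\delta^2$, which exceeds $\alpha$ for small $\delta>0$. This is a contradiction.

(ii) Put $d=l-\mathbf a$ and $\kappa=3\log\alpha-\Phi(l)$. By concavity, $\kappa$ does not decrease along rays from $\mathbf a$. It therefore suffices to show that $|d|\le C\kappa^{1/19}$ for $d$ near $0$.

Let $\theta_0=(a,a,2a,2a)$, and let $f_\theta$ be the Lebesgue density of $\mu^2$ conditioned on $K(\theta)$. Since $\varphi$ is bounded, for $\theta$ near $\theta_0$ we have
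\[
|A(\theta)-\alpha|+\|f_\theta-f_{\theta_0}\|_1\le C|\theta-\theta_0|.\tag{4.2}
\]
In particular $\kappa$ tends to $0$ with $d$. Write $\theta_i=\theta_i(l)$. The three numbers
\[
\log A\big(\tfrac12(\theta_0+\theta_i)\big)-\tfrac12\log A(\theta_0)-\tfrac12\log A(\theta_i)
\]
are nonnegative. Their sum is $\Phi(\mathbf a+d/2)-3\log\alpha+\kappa/2\le\kappa/2$. So Theorem \ref{bd} applies to $f_{\theta_0}$, $f_{\theta_i}$ and
\[
F(s,t)=\frac{\varphi(s)\varphi(t)}{\sqrt{A(\theta_0)A(\theta_i)}}\,\mathbf 1_{K((\theta_0+\theta_i)/2)}(s,t).
\]
It gives $b=(b_1,b_2)$, depending on $i$, such that
\[
\|f_{\theta_i}-f_{\theta_0}(\cdot-b)\|_1\le C\kappa^{1/19}.\tag{a}
\]
The function $b\mapsto\|f_{\theta_0}-f_{\theta_0}(\cdot-b)\|_1$ is continuous, vanishes only at $0$ and tends to $2$ at infinity. By (4.2) and (a), $b$ tends to $0$ with $d$.

Now $K(\theta_0)+b=K(\theta')$, where $\theta'=\theta_0+(b_1,b_2,b_1-b_2,b_2-b_1)$. By (i), we can fix in the interior of each side of $K_a$ a compact segment lying in $(0,\omega)^2$. Along this segment, in the strip between the corresponding sides of $K(\theta_i)$ and $K(\theta')$, one of the two densities in (a) is zero and the other is at least $c$. Hence $|\theta_i-\theta'|\le C\kappa^{1/19}$. Eliminating $b$, we obtain
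\[
|d_{xz}+d_{zy}+d_{yx}-d_{xy}|\le C\kappa^{1/19}\qquad\text{whenever }\{x,y,z\}=\{1,2,3\}.
\]

These six linear forms in $d$ have no common zero other than $d=0$. Indeed, put $S=d_{12}+d_{23}+d_{31}$ and $S'=d_{21}+d_{32}+d_{13}$. If the forms vanish, then each term of $S$ equals $S'$ and each term of $S'$ equals $S$. So $S=3S'$ and $S'=3S$, whence $d=0$. It follows that $|d|\le C\kappa^{1/19}$.
\end{proof}

\begin{theorem}\label{typical}
Let $\ast$ be a log--concave t--norm. The area of $D_h$ is maximal at a unique $h\in(0,1)$. If $R$ is a random consistent relation on $n$ alternatives, then the following hold as $n$ tends to infinity.

(i) For fixed $k$, the pairs $(R(x,y),R(y,x))$, $x<y\le k$, converge jointly in total variation to independent uniform points of $D_h$.

(ii) In probability, $\max_{x\ne y}R(x,y)$ converges to $h$, and $\min_{x\ne y}\,(R(y,x)\rightarrow R(x,y))$ converges to $h\ast h$.

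(iii) $T(R)(1,2)=R(1,2)\vee\xi_n$, where $\xi_n$ converges in probability to $h\ast h$.

(iv) The proportion of cyclic triples converges in probability to $\frac14$.
\end{theorem}

\begin{proof}
Uniqueness of $h=g^{-1}(a)$ is part of Lemma \ref{stable}. Let $\pi$ be $\mu^2$ conditioned on $K_a$. We call a quantity \emph{small} if it is $O(n^{-c})$ for some $c>0$.

(i) By Proposition \ref{easy}, Lemma \ref{recursion} and the monotonicity of $(r_j)$,
\[
0\le\sum_j(n-j-1)r_j\le Cn^{3/2}+\binom{n-m}2r_m.
\]
With Lemma \ref{recursion} (iii) this gives
\[
|r_m|\le Cn^{-1/2}\qquad(n/4\le m\le n/2).\tag{a}
\]
Fix $m=\lceil n/4\rceil$ and let $\nu_1,\nu_2,\nu_3$ be the conditional laws used in (4.1). Then $\mathbb E\,\varepsilon\le Cn^{-1/2}$ and $|\mathbb E\,\Delta|\le Cn^{-1/2}$. Proposition \ref{entropy} bounds the positive part of $\Delta$, so $\mathbb E|\Delta|\le Cn^{-1/6}$. Put $q=n^{-1/12}$. By Markov's inequality, outside an event of small probability we have $\varepsilon<q^3$ and $|\Delta|\le q$. Assume these two inequalities.

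Let $\pi_i$ be $\mu^2$ conditioned on $P_i(q)$, and let $\pi_i'=(1-q)\pi_i+q\mu^2$. The density of $\pi'_i$ relative to $\mu^2$ is at least $(1-q)e^{-m_i(q)}$ on $P_i(q)$ and equals $q$ elsewhere. Using $\nu_i(P_i(q))\ge1-4q$ and Lemma \ref{quantile} (iii), we get
\[
0\le\sum_iD(\nu_i\|\pi_i')\le M(q)-\Delta+Cq\log(1/q).
\]
On the other hand, with $l$ as in Lemma \ref{quantile} (i),
\[
M(q)\le\Phi(l)-3\log\alpha\le0.
\]
Hence $M(q)$, $\Phi(l)-3\log\alpha$ and all $D(\nu_i\|\pi'_i)$ are small. This has three consequences:

$\bullet$ by Pinsker's inequality, $\nu_i$ is at small total variation distance from $\pi_i$;

$\bullet$ the subset $P_i(q)$ of $K(\theta_i(l))$ omits only a small proportion of its measure, since the nonnegative numbers $\log A(\theta_i(l))-m_i(q)$ have a small sum;

$\bullet$ by Lemma \ref{stable} (ii), $|l-\mathbf a|$ is small.

\noindent With (4.2) they show that $\nu_i$ is at small distance from $\pi$.

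By symmetry, for every pair $x<y\le k$ the conditional law of $E_{xy}$ given $\mathcal F_m$ is at small expected distance from $\pi$. By (a) and Lemma \ref{recursion} (ii), $\mathbb E\,\Gamma_{k,m}$ is small. Pinsker's inequality and averaging over $\mathcal F_m$ show that the law of $(E_{xy})_{x<y\le k}$ is at small distance from the product of $\binom k2$ copies of $\pi$. This proves (i), with a polynomial rate.

(ii) Let $Y$ be either $w_{12}-a$ or $2a-w_{12}+w_{21}$, and let $\Psi(s)=\mathbb P(Y\le s)$. The vector $w$ has a log--concave density, so $\Psi$ is log--concave by Theorem \ref{prekopa}.

Under $\pi$ the variable $Y$ is almost surely positive. By Lemma \ref{stable} (i), it is at most $\delta$ with probability at least $c\delta$, for $\delta>0$ near $0$. Let $\zeta>0$ be a small upper bound for the distance between the law of $E_{12}$ and $\pi$. Then $\Psi(0)\le\zeta$, while $\Psi(\delta)\ge e\zeta$ for $\delta=C\zeta$. Log--concavity gives $\Psi(-j\delta)\le e^{-j}$ for $j\ge0$.

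Take $j=3\log n$ and sum over the ordered pairs. With probability at least $1-1/n$,
\[
w_{xy}\ge a-3\delta\log n,\qquad w_{xy}-w_{yx}\le2a+3\delta\log n\qquad\text{for all }x\ne y,
\]
and $\delta\log n$ tends to $0$. Conversely, (i) with $k$ arbitrarily large shows that the values $a$ and $2a$ are approached with probability tending to $1$. Since $g(v\rightarrow u)=\max(0,g(u)-g(v))$ and $g(h\ast h)=2a$, we obtain (ii).

(iii) Let $\ell$ be the least total weight of a path from $1$ to $2$ with at least two arcs. The formula holds with $\xi_n=g^{-1}(\min(\omega,\ell))$. Fix $\delta>0$. By (ii), $\ell\ge2a-\delta$ with probability tending to $1$. By (i) with $k$ arbitrarily large, with probability tending to $1$ there is a $z$ with $w_{1z}+w_{z2}\le2a+\delta$.

(iv) The set $D_h$ is symmetric and its diagonal is null. By (i), the comparisons among six fixed alternatives are asymptotically independent fair coin tosses. So the mean of the proportion tends to $\frac14$ and its variance tends to $0$.
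\end{proof}

\section{Particular cases}

We now evaluate the constants of Section 4 for the two basic Archimedean t--norms.

\begin{theorem}\label{luk}
For the \L ukasiewicz t--norm,
\[
V^c_n=2^{-N}e^{\Theta(n^{3/2})},\qquad V^t_n=4^{-N}e^{\Theta(n^{3/2})}.
\]
Theorem \ref{typical} holds with $h=\frac34$ and $D_h=\{(u,v)\in[0,\frac34]^2\mid|u-v|\le\frac12\}$.
\end{theorem}

\begin{proof}
The area of $D_h$ is $h^2-\max(0,3h-2)^2$, with maximum $\frac12$ at $h=\frac34$. Also $h-h\ast h=\min(h,1-h)$ has maximum $\frac12$.
\end{proof}

\begin{remark}
Thus, in most \L ukasiewicz--consistent relations on a large set, no off--diagonal degree exceeds $\frac34+o(1)$. At most pairs the transitive closure is close to $R\vee\frac12$. The part of $D_{3/4}$ where $u<\frac12$ has area $\frac{11}{32}$, so the expected proportion of degrees changed by the transitive closure tends to $\frac{11}{16}$.
\end{remark}

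\begin{theorem}\label{prod}
For the product t--norm,
\[
V^c_n=4^{-N}e^{\Theta(n^{3/2})},\qquad V^t_n=16^{-N}e^{\Theta(n^{3/2})}.
\]
Theorem \ref{typical} holds with $h=1/\sqrt2$ and $D_h=\{(u,v)\in[0,h]^2\mid u\le2v,\ v\le2u\}$.
\end{theorem}

\begin{proof}
The area of $D_h$ is $h^2-h^4$, with maximum $\frac14$ at $h^2=\frac12$. Also $h-h^2$ has maximum $\frac14$.
\end{proof}

\begin{remark}
In both cases $V^c_n=\sqrt{V^t_n}\;e^{O(n^{3/2})}$. The exponent $\frac12$ takes the place of the crisp exponent $\frac23$ found in Section 2.
\end{remark}

\section{Yager t--norms close to the G\"odel t--norm}

In this section we show that the conclusions of Section 4 do not hold for all continuous Archimedean t--norms. Let $\ast$ be the Yager t--norm with generator $g(u)=(1-u)^p$, $p\ge1$. It is the \L ukasiewicz t--norm for $p=1$ and converges to $\wedge$ as $p$ grows. Constants are now absolute.

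We have $\mu([0,s])=s^{1/p}$ for $0\le s\le1$, so the density satisfies
\[
\frac1p\le\varphi(s)\le\frac1{ps}\qquad(0<s\le1).\tag{6.1}
\]
The first lemma builds transitive relations on a ranking of the alternatives in $k$ classes.

\begin{lemma}\label{ranked}
For every integer $k\ge2$, $V^t_n\ge(4k^2p^{1+1/k})^{-N}$.
\end{lemma}

\begin{proof}
Divide $X$ as equally as possible into classes numbered $1,\dots,k$. Each alternative shares its class with at most $(n-1)/k$ others, so at most $N/k$ pairs lie inside a class. For integers $r$ with $|r|<k$ put
\[
I_r=\Big[\frac{k-r}{2k},\frac{k-r+1}{2k}\Big]\ \ (r\le0),\qquad
I_r=\Big[\Big(\frac{k-r}{2k}\Big)^p,\Big(\frac{k-r+1}{2k}\Big)^p\Big]\ \ (r\ge1).
\]
Then $\max I_{r+1}\le\min I_r$. For $x$ in class $i$ and $y\ne x$ in class $j$, choose any $w_{xy}\in I_{j-i}$.

Let $x,z,y$ be distinct. If the indices of $w_{xz}$ and $w_{zy}$ are $r$ and $r'$, then that of $w_{xy}$ is $r+r'$. If $r'\ge1$, then $w_{xy}\le w_{xz}$. If $r\ge1$, then $w_{xy}\le w_{zy}$. Otherwise $w_{xz}+w_{zy}\ge1\ge w_{xy}$. So every such choice is $\ast$--transitive.

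We have $\mu(I_r)=1/(2k)$ for $r\ge1$, and $\mu(I_r)\ge1/(2kp)$ for $r\le0$ by (6.1). A pair from different classes therefore contributes a factor of at least $(4k^2p)^{-1}$, and a pair inside a class at least $(4k^2p^2)^{-1}$.
\end{proof}

From now on $\sigma=1$. A pair is called \emph{balanced} if the larger of its two weights is at most three times the smaller one. Let $B(w)$ be the number of balanced pairs, and put
\[
Z_n=\int_{\mathcal W_n}p^{B(w)}\,d\mu^{2N}(w)\ \ge\ V^c_n.
\]

\begin{lemma}\label{cyclic}
In a $\ast$--consistent relation, every cyclic triple contains a balanced pair.
\end{lemma}

\begin{proof}
Let $x\succ y\succ z\succ x$, labelled so that $w_{xy}\ge\max(w_{yz},w_{zx})$. By (3.3), $w_{xy}<w_{yx}\le w_{xy}+w_{yz}+w_{zx}\le3w_{xy}$.
\end{proof}

\begin{lemma}\label{pair}
Let $k\ge3$ and $b>0$. Let $\lambda$ be the measure whose density relative to $\mu^2$ is $p$ on balanced pairs and $1$ elsewhere. Then
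\[
\lambda\{(s,t)\mid\max(s,t)\ge b,\ |s-t|\le kb\}\le\frac{10\log k}p.
\]
\end{lemma}

\begin{proof}
Consider the half where $s\le t$. By (6.1), $\mu([t/3,t])\le p^{-1}\log3$. So the part with $b\le t\le2kb$ has measure at most $p^{-1}(1+\log3)\log(2k)$. For $t>2kb$ we have $\mu([t-kb,t])\le2kb/(pt)$, so the remaining part has measure at most
\[
p\int_{2kb}^\infty\frac{2kb}{pt}\,\frac{dt}{pt}=\frac1p.
\]
Finally, $2(1+\log3)\log(2k)+2\le10\log k$ for $k\ge3$.
\end{proof}

\begin{proposition}\label{tree}
If $n\ge k\ge3$, then $Z_n^{1/N}\le(kp^2)^{2/k}\,(10\log k)/p$.
\end{proposition}

\begin{proof}
We have $Z_n=\lambda^N(\mathcal W_n)$, and consistency passes to subsets of $X$. Theorem \ref{finner}, applied to the sets of pairs inside the $k$--element subsets of $X$, gives $Z_n^{1/N}\le Z_k^{1/\binom k2}$. So it suffices to bound $Z_k$.

Let $w\in\mathcal W_k$. For each pair $f$ let $s_f\le t_f$ be its two weights, which we may assume positive. Choose a spanning tree $S$ of the complete graph that minimizes $\sum_{f\in S}t_f$. For $f\notin S$, let $b_f$ be the largest $t_{f'}$ along the path in $S$ that joins the ends of $f$.

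Minimality of $S$ gives $t_f\ge b_f$. The path has total weight at most $kb_f$ in either direction, so (3.3) gives $t_f-s_f\le kb_f$. The number $b_f$ depends only on the weights in $S$.

Now fix $S$ and its weights, and integrate over the other pairs using Lemma \ref{pair}. Each of the $k-1$ pairs in $S$ then contributes a factor of at most $p$. There are $k^{k-2}$ trees, so
\[
Z_k\le k^{k-2}p^{k-1}\Big(\frac{10\log k}p\Big)^{\binom k2-k+1}\le(kp^2)^{k-1}\Big(\frac{10\log k}p\Big)^{\binom k2}.
\]
Taking the root of order $\binom k2$ finishes the proof.
\end{proof}

\begin{theorem}\label{yager}
There are absolute constants $c,C,p_0>0$ such that the following hold for the Yager t--norm with $p\ge p_0$ and for all $n\ge\log p$.

(i) We have $\alpha_t\le\alpha_c\le11/p^2$, whereas
\[
\frac c{p\log^2p}\le(V^t_n)^{1/N}\le(V^c_n)^{1/N}\le\frac{C\log\log p}p.
\]

(ii) With probability at least $1-2^{-N}$, the proportion of cyclic triples in a random consistent relation is at most $9\log\log p/\log p$.
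\end{theorem}

\begin{proof}
(i) Every point of $K_a$ is balanced. For $a>0$, Lemma \ref{pair} with $b=a$ and $k=3$ gives $p\,\mu^2(K_a)\le11/p$. Also $\alpha_t\le\alpha_c$, since $[h\ast h,h]^2\subseteq D_h$.

Now take $k=\lceil\log p\rceil$, so that $p^{1/k}\le e$. Lemma \ref{ranked} gives the lower bound. Proposition \ref{tree} gives $Z_n^{1/N}\le C\log\log p/p$, and hence the upper bound.

(ii) Let $\beta=3\log\log p/\log p$, so that $p^\beta=\log^3p$. By Markov's inequality and the bounds just obtained,
\[
\mathbb P(B(w)\ge\beta N)\le p^{-\beta N}\frac{Z_n}{V^c_n}\le\Big(\frac{C\log\log p}{\log p}\Big)^N\le2^{-N}
\]
when $p_0$ is large enough. By Lemma \ref{cyclic} there are at most $(n-2)B(w)$ cyclic triples. Since $\binom n3=(n-2)N/3$, their proportion is at most $3B(w)/N$.
\end{proof}

\begin{remark}
By (i), $\log V^c_n/\log V^t_n$ tends to $1$ as $p$ grows, uniformly in $n\ge\log p$. At $p=1$, the limit of this ratio in $n$ is $\frac12$.
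\end{remark}

\begin{remark}
Fox and Sudakov \cite{fox} proved that a tournament with at most $\zeta n^3$ cyclic triples can be made transitive by reversing $O(\sqrt\zeta\,n^2)$ arcs. So in the situation of (ii), some linear order agrees with $\succ$ on all but a proportion $O(\sqrt{\log\log p/\log p})$ of the pairs. For $p\le1$, on the contrary, Example \ref{examples} and Theorem \ref{typical} show that the proportion of cyclic triples tends to $\frac14$.
\end{remark}

\section{Conclusions}

The results of the paper can be summarized as follows.

(a) For log--concave t--norms, the volumes of the $\ast$--consistent and of the $\ast$--transitive reflexive relations have the exponential rates (3.2), with a second term of exact order $n^{3/2}$. For the \L ukasiewicz and product t--norms the first rate is the square root of the second.

(b) For the same t--norms, a typical consistent relation looks locally like a family of independent uniform points of one planar set $D_h$. In particular, consistency does not make cycles of $\succ$ rare.

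(c) For Yager t--norms with large $p$, both rates are $p^{-1+o(1)}$, and the tournament $\succ$ of a typical consistent relation is close to a linear order.

Some questions remain open.

(1) For which $p>1$ do the conclusions of Theorems \ref{volume} and \ref{typical} hold in the Yager family? We have not shown that a single threshold separates the two regimes.

(2) What are the correct logarithmic factors in Theorem \ref{yager} (i), and do they differ for consistency and transitivity?

(3) What are the two rates for t--norms that are only left--continuous, such as the nilpotent minimum?

\begin{thebibliography}{99}

\bibitem{alon} N. Alon, J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016, Chapter 5.

\bibitem{boroczky} K. J. B\"or\"oczky, A. De, Stability of the Pr\'ekopa--Leindler inequality for log--concave functions, Adv. Math. 386 (2021), 107810.

\bibitem{cover} T. M. Cover, J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

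\bibitem{falgas} V. Falgas-Ravry, R. Hancock, J. Str\"omberg, A. Uzzell, Rectilinear approximation and volume estimates for hereditary bodies via $[0,1]$--decorated containers, arXiv:2107.00550.

\bibitem{finner} H. Finner, A generalization of H\"older's inequality and some probability inequalities, Ann. Probab. 20 (1992), 1893--1901.

\bibitem{fox} J. Fox, B. Sudakov, Unavoidable patterns, J. Combin. Theory Ser. A 115 (2008), 1561--1569.

\bibitem{georgescu} I. Georgescu, Compatible extensions and consistent closures: a fuzzy approach, arXiv:1705.07961.

\bibitem{kleitman} D. Kleitman, B. Rothschild, The number of finite topologies, Proc. Amer. Math. Soc. 25 (1970), 276--282.

\bibitem{klement} E. P. Klement, R. Mesiar, E. Pap, \emph{Triangular Norms}, Kluwer, 2000.

\bibitem{kmps} G. Kozma, T. Meyerovitch, R. Peled, W. Samotij, What does a typical metric space look like?, arXiv:2104.01689.

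\bibitem{mubayi} D. Mubayi, C. Terry, Discrete metric spaces: structure, enumeration, and $0$--$1$ laws, arXiv:1502.01212.

\bibitem{prekopa} A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973), 335--343.

\bibitem{suzumura} K. Suzumura, Remarks on the theory of collective choice, Economica 43 (1976), 381--390.

\end{thebibliography}

\end{document}
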